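# EFFICIENT CONDITIONING VARIABLES IN TWO-STAGE CONDITIONAL MAXIMUM LIKELIHOOD ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-stage conditional maximum likelihood (2SCML) estimation requires a choice of conditioning variable. This paper asks for how many linear combinations of the endogenous variables the method can be fully efficient. In a regular model with $k$ parameters and a positive density, at most $k$ non-ancillary combinations have this property, unless a linearly dependent set of them is jointly normal. The bound is attained for any $k$ prescribed combinations. The method is efficient for every combination if and only if the model is an unrestricted normal linear reduced form, up to known weights and finitely many known regimes. No exponential-family or elliptical structure is assumed.

## 1. INTRODUCTION

A joint likelihood is the product of a marginal and a conditional likelihood. When one factor involves only some of the parameters, these can be estimated from that factor, and the rest from the other. Vuong (1984) studied this method under the name 2SCML. He gave necessary and sufficient conditions for its efficiency and used it to construct specification and exogeneity tests. Rivers and Vuong (1988) developed it for the simultaneous probit model.

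The conditioning variable is at the investigator's disposal. In a system of equations any linear combination of the endogenous variables can serve, and in the unrestricted normal reduced form every such choice is efficient. Vuong's conditions treat one choice at a time. We ask how many choices can satisfy them in the same model.

The answer is governed by the number $k$ of parameters. A non-normal model can be efficiently estimated along any $k$ prescribed combinations, but one more forces normality. Efficiency along all combinations also forces the regression to be linear in its parameters, with the same regressors in every equation.

The closest earlier work concerns cuts, that is, factorizations whose two factors have variation-free parameters (Barndorff-Nielsen (1978)). Cuts underlie weak exogeneity in Engle, Hendry and Richard (1983). Within natural exponential families they were studied by Barndorff-Nielsen and Koudou (1995) and Bar-Lev and Pommeret (2003). Bar-Lev et al. (1994) classified the natural exponential families in which every coordinate is a cut, and we use part of their analysis. Within elliptical families, Spanos (1994) examined the links between marginal and conditional parameters, and Psaradakis (1999) showed that super exogeneity requires normality. Geiger and Heckerman (2002) characterized priors by parameter independence, taking the normal likelihood as given.

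Each of these results starts from a specified class of distributions. Here the model is an arbitrary regular family of positive densities, with no moment conditions on the endogenous variables and no continuity in them. To our knowledge the counting question has not been considered before.

Section 2 gives the assumptions. Section 3 states the bound, and Section 4 describes the models in which every choice is efficient. Section 5 draws consequences for testing, Section 6 contains examples, and Section 7 concludes. Proofs are in the Appendix.

## 2. NOTATION AND BASIC ASSUMPTIONS

The observations are independent copies of $(Y,Z)$, where $Y\in\mathbb R^d$ and $d\ge2$. The law $\nu$ of the exogenous variable $Z$ does not involve the parameter. Given $Z=z$, the vector $Y$ has Lebesgue density $f(y|z;\theta)$.

**ASSUMPTION A1:** The parameter space $\Theta\subset\mathbb R^k$ is open and connected. The density $f$ is strictly positive, measurable in $(y,z)$, and continuously differentiable in $\theta$.

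**ASSUMPTION A2:** Each point of $\Theta$ has a neighborhood on which $f$ and $|\partial f/\partial\theta|^2/f$ are dominated by a function of $(y,z)$ that is integrable for $dy\,\nu(dz)$.

**ASSUMPTION A3:** The information matrix $I(\theta)=E_\theta[ss']$, where $s=\partial\log f/\partial\theta$, is nonsingular for every $\theta$.

Let $T_\theta$ be the linear span of the components of $s$. A *direction* is a nonzero $a\in\mathbb R^d$, taken up to scale. Let $f_a$ be the density of $a'Y$ given $Z$, and put $P_a=E_\theta[\,\cdot\,|a'Y,Z]$. The two factors of

$$f=f_a\cdot(f/f_a)\tag{2.1}$$

have scores $P_as$ and $s-P_as$, and information matrices $I_a$ and $I-I_a$. Since $T_\theta+P_aT_\theta=P_aT_\theta\oplus(1-P_a)T_\theta$, we may define

$$\delta_a(\theta)=\operatorname{rank}I_a+\operatorname{rank}(I-I_a)-k=\dim(T_\theta+P_aT_\theta)-k .$$

Suppose that $\theta=(\theta_1,\theta_2)$ and that one factor in (2.1) involves $\theta_1$ only. The 2SCML estimator $\hat\theta$ maximizes the likelihood of that factor over $\theta_1$, and then the likelihood of the other over $\theta_2$. Let $g$ stack the two corresponding scores. Under the usual further conditions (Vuong (1984); Newey and McFadden (1994, Section 6)), the matrix $G=E_\theta[gs']$ is nonsingular and

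$$\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_{i=1}^nG^{-1}g(Y_i,Z_i)+o_p(1).\tag{2.2}$$

The next lemma is a coordinate-free version of the known efficiency criterion.

**LEMMA 1:** Given Assumptions A1–A3:

(a) If a 2SCML estimator satisfies (2.2), its asymptotic covariance matrix exceeds $I^{-1}$ by a positive semidefinite matrix of rank $\delta_a(\theta)$.

(b) The function $\delta_a$ vanishes on $\Theta$ if and only if, near each point, there are coordinates $(\theta_1,\theta_2)$ in which $f_a$ involves only $\theta_1$ and $f/f_a$ only $\theta_2$. In that case $\operatorname{rank}I_a$ is constant.

We call $a$ *lossless* if $\delta_a\equiv0$, that is, if

$$P_aT_\theta\subset T_\theta\quad\text{for all }\theta.\tag{2.3}$$

The same definition applies to a vector $A'Y$ of linear combinations. We call $a$ *informative* if $I_a$ is not identically zero. A direction that is not informative is trivially lossless, because the conditional factor then carries the whole likelihood.

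## 3. THE NUMBER OF EFFICIENT 2SCML ESTIMATORS

**THEOREM 1 (Bound on Lossless Directions):** Given Assumptions A1–A3, suppose that $k+1$ distinct informative directions $a_1,\dots,a_{k+1}$ are lossless. Then for every $\theta$ there is a linearly dependent subfamily $(a_j)_{j\in C}$ such that $(a_j'Y)_{j\in C}$ is jointly normal given $Z=z$, for all $z$ in a set of positive probability.

The subfamily has at least three members and spans at least two dimensions. Thus the bound $k$ holds under the following condition, which concerns a single parameter value.

**ASSUMPTION A4:** For some $\theta$ and almost every $z$, no two linearly independent combinations of $Y$ are jointly normal given $Z=z$.

The proof has three parts. A linear relation among marginal scores forces those scores to be polynomials. A comparison of their high moments then produces an exponential family inside the model. Finally, the polynomials in this family are shown to have degree one or two, and both cases lead to normality.

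The bound cannot be lowered, even for analytic densities.

**THEOREM 2 (Sharpness):** For any $d\ge2$, $k\ge1$ and distinct directions $a_1,\dots,a_k$, there is a $k$-parameter model without exogenous variables that satisfies Assumptions A1–A4, has a real-analytic density, and has exactly $a_1,\dots,a_k$ as its informative lossless directions.

## 4. MODELS IN WHICH EVERY 2SCML ESTIMATOR IS EFFICIENT

We call the model an *unrestricted normal reduced form* if there is a finite measurable partition $\mathcal Z_0,\dots,\mathcal Z_L$ of the values of $Z$, not depending on $\theta$, with the following properties up to null sets.

(i) On $\mathcal Z_0$, which may be empty, the law of $Y$ given $z$ does not depend on $\theta$.

(ii) On $\mathcal Z_l$, $l\ge1$,

$$Y\,|\,z\ \sim\ N\big(\mu_0(z)+\Pi_l(\theta)x_l(z),\ \sigma^2(z)\Sigma_l(\theta)\big).$$

Here $\mu_0$, the scalar $\sigma>0$, and the possibly empty vectors $x_l$ are known functions.

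(iii) Some of the $\Sigma_l$ may be known constants. The map from $\theta$ to all the $\Pi_l$ and the remaining $\Sigma_l$ is a local diffeomorphism onto an open set of such matrices.

**THEOREM 3 (Efficiency in All Directions):** Given Assumptions A1–A3, fix $1\le q<d$. The following are equivalent:

(a) Every direction is lossless.

(b) $A'Y$ is lossless for every $d\times q$ matrix $A$ of rank $q$.

(c) The model is an unrestricted normal reduced form.

Normality, linearity, common regressors, and the form of the heteroskedasticity are all conclusions of the theorem. For two variables there is no intermediate case between Theorems 2 and 3.

**THEOREM 4 (Bivariate Dichotomy):** Given Assumptions A1–A3, let $d=2$ and let there be no exogenous variables. Then either at most $k$ informative directions are lossless, or all directions are lossless. In the second case the model is an open part of the normal family with unknown mean, with unknown covariance matrix, or with both unknown.

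## 5. CONSEQUENCES FOR SPECIFICATION TESTS AND EXOGENEITY

A test of the Hausman (1978) type compares the 2SCML and maximum likelihood estimators. When both have their usual expansions, Lemma 1 shows that it has $\delta_a(\theta)$ degrees of freedom. The lossless directions are therefore those for which the comparison degenerates at every parameter value.

**COROLLARY:** Given Assumptions A1–A4, all but at most $k$ informative directions have the following two properties. First, $\delta_a\ge1$ on a nonempty open subset of $\Theta$. Second, no continuously differentiable change of coordinates makes (2.1) a cut.

This follows from Theorem 1, Lemma 1(b), and the lower semicontinuity of rank. In particular, the cut required for weak exogeneity is available for at most $k$ informative combinations. Assumption A4 persists when a model is enlarged. Hence no regular finite-dimensional enlargement can provide infinitely many such cuts.

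## 6. EXAMPLES

**Example 1 (Systems of equations).** A normal linear simultaneous equation model that leaves its reduced form unrestricted is lossless in every direction. Now take $Y_i=\beta_iZ^{\gamma_i}+U_i$, $i=1,2$, with $\beta_i\neq0$, $Z$ uniform on $[1,2]$, and normal errors with a free covariance matrix. The equations have the same form and there is no restriction across them. The mean functions nevertheless lie in no finite-dimensional linear space, so by Theorem 3 some direction loses information.

**Example 2 (Non-normal errors).** A regular system with multivariate Student errors satisfies Assumption A4, whatever its mean and scale functions. So does every model containing it. The Corollary applies to all of these models, including enlargements that are not elliptical.

**Example 3 (Higher dimensions).** Let $Y\sim N(0,\Omega^{-1})$, where the only restriction is that $\Omega$ has equal diagonal entries. Then $k=1+d(d-1)/2$, and $T_\theta$ consists of the centered forms $Y'SY$ in which $S$ has constant diagonal. The space $P_aT_\theta$ is spanned by the centered $(a'Y)^2$. Hence the lossless directions are the $2^{d-1}$ directions $(1,\pm1,\dots,\pm1)$. For $d=4$ there are eight of them and seven parameters, so the dichotomy of Theorem 4 does not extend to all dimensions.

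**Example 4 (Positivity is needed).** Let $Y=N+U$, where $N_1,N_2$ are independent Poisson variables with unknown means and $U$ is independently uniform on $[0,1/3]^2$. The variables $Y_1$, $Y_2$, $Y_1+Y_2$ determine $N_1$, $N_2$, $N_1+N_2$ respectively, and the regression of each $N_i$ on each of the latter is linear. Three informative directions thus satisfy (2.3), although $k=2$ and nothing is normal.

## 7. CONCLUSION

In the absence of a normal component, a $k$-parameter model can be estimated efficiently in two stages along at most $k$ informative linear combinations, and this number is exact. The freedom to condition on any combination characterizes the unrestricted normal reduced form. Our results require a positive density, so they do not cover the probit and Tobit models. Example 4 shows that models with a discrete component need a different statement.

## APPENDIX

Write $\ell=\log f$ and $\ell_a=\log f_a$. By A2 and dominated convergence, $f_a$ is continuously differentiable in $\theta$ almost everywhere, its score is $P_as$, and $I$ and $I_a$ are continuous.

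Fix finitely many directions and a ball with compact closure in $\Theta$. Let $M(y,z)\ge1$ bound $|\ell|$, the $|\ell_a|$ and their gradients over the ball. Then $\ell$ and the $\ell_a$ are $C^1$ maps into the Hilbert space $L^2(M^{-2}e^{-|y|^2}dy\,d\nu)$, which contains all polynomials in $y$. Their differentials have ranges $T_\theta$ and $P_aT_\theta$.

We use two facts about such maps. First, every ball contains a smaller ball on which finitely many given ranks are constant. Second, by the *rank theorem*, a $C^1$ map of constant rank is locally an immersion composed with a submersion $\varphi$. The range of its differential then depends on $\varphi(\theta)$ only.

A family of vectors is *minimally dependent* if it is linearly dependent and no proper subfamily is. In an inner product space, call two members *neighbors* if they are not orthogonal. A minimally dependent family is connected under this relation, since otherwise its linear relation would split into two.

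**Proof of Lemma 1:** (a) Put $\psi=G^{-1}g$. Since $E[\psi s']$ is the identity, the projection of $\psi$ on $T_\theta$ is $I^{-1}s$. The excess covariance is therefore $\operatorname{Var}(\psi-I^{-1}s)$, which has rank $\dim(T_\theta+\operatorname{span}g)-k$. The second block of $g$ lies in $T_\theta$. The first spans $P_aT_\theta$ or $(1-P_a)T_\theta$. In both cases the rank is $\delta_a$.

(b) If $\delta_a\equiv0$, the two ranks are lower semicontinuous with constant sum, and so are constant. The rank theorem for $\ell_a$ and $\ell-\ell_a$ gives two submersions, which together form a coordinate system by A3. The converse is immediate. Q.E.D.

The next lemma is the classical differencing step of the Darmois–Skitovich theorem (see Kagan, Linnik and Rao (1973)), for measurable functions.

**LEMMA A1:** Let $a_1,\dots,a_r$ be distinct directions, $r\ge2$. If the $g_j$ are measurable and $\sum_jg_j(a_j'y)=0$ almost everywhere, then each $g_j$ equals a polynomial almost everywhere.

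**Proof:** For $j\ge2$ choose $b_j$ with $a_j'b_j=0$ and $a_1'b_j=1$. Differencing along $hb_2,\dots,hb_r$ gives $\Delta_h^{r-1}g_1=0$ almost everywhere, for each $h$.

Given a bounded interval $J$, choose $c$ so that $\{|g_1|>c\}$ has measure less than $1/r$ in $J+[0,r]$. For almost every $t\in J$, some $h\in(0,1)$ satisfies both $\Delta_h^{r-1}g_1(t)=0$ and $|g_1(t+ih)|\le c$ for $1\le i<r$. So $g_1$ is locally essentially bounded. Dividing by $h^{r-1}$ and letting $h\to0$ shows that its distributional derivative of order $r-1$ vanishes. The same argument applies to each $g_j$. Q.E.D.

We now treat the exponential families that will arise. The passage from linear regressions to quadratic variances, and then to a multi-affine polynomial, belongs to the theory of diagonal families of Bar-Lev et al. (1994). We derive what is needed. We also use the theorem of Morris (1982): a natural exponential family on $\mathbb R$ whose variance is a polynomial of degree at most two in the mean is, up to an affine map, normal, Poisson, binomial, negative binomial, gamma, or generalized hyperbolic secant. The first and last of these have support $\mathbb R$.

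**LEMMA A2:** Let $Y$ have a positive density, and let $t_j=a_j'Y$ for $r\ge3$ distinct directions. Let $w_j$ be a monic polynomial of degree $m\ge1$ in $t_j$, with $Ee^{\epsilon|w_j|}<\infty$ for some $\epsilon>0$. Let $E_\xi$ refer to the law of $Y$ tilted by $e^{\xi'w}$. Suppose that:

(i) the variables $w_j-Ew_j$ are minimally dependent;

(ii) $E_\xi[w_i|t_j]$ is affine in $w_j$, for all $i,j$ and all $\xi$ near $0$.

Then a linearly dependent subfamily of the $t_j$ is jointly normal.

**Proof:** The terms of degree $m$ in (i) give

$$\sum_j\gamma_jt_j^m=0,\qquad\text{all }\gamma_j\ne0.\tag{A.1}$$

Let $K(\xi)=\log Ee^{\xi'w}$, denote its partial derivatives by subscripts, and put $\mu_j=K_j$. By (ii),

$$\partial_i\log E[e^{\xi'w}|t_j]=\mu_i+(K_{ij}/K_{jj})(w_j-\mu_j).$$

For almost every $t_j$ this holds for all rational $\xi$ near $0$, and hence for all $\xi$ near $0$. Integration gives

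$$E[e^{\xi'w}|t_j]=\exp\{\alpha_j(\xi)+\beta_j(\xi)w_j\},\qquad\partial_i\beta_j=K_{ij}/K_{jj}.\tag{A.2}$$

Thus the tilted law of $w_j$ stays in the natural exponential family generated by $w_j$. So $K_{jj}=V_j(\mu_j)$, where $V_j$ is the analytic variance function of that family. For $i\ne j$ the covariance matrix of $(w_i,w_j)$ is nonsingular, so $(\mu_i,\mu_j)$ ranges over an open set.

*Step 1: $m$ odd.* The conditional covariance matrix $\nabla^2\alpha_j+w_j\nabla^2\beta_j$ is positive semidefinite, and $w_j$ is unbounded in both directions. Hence $\nabla^2\beta_j=0$, and every $K_{ij}/K_{jj}$ is constant. For neighbors $i,j$ it follows that $V_i(\mu_i)$ and $V_j(\mu_j)$ are proportional, and therefore constant. So every $K_{ij}$ is constant and $w$ is normal.

By (i), $(w_1,\dots,w_{r-1})$ has a density. It is a polynomial function of $t_1,\dots,t_{r-1}$, so these forms are linearly independent. By (A.1), $t_r$ is a combination of them with all coefficients nonzero. If $m>1$, then $t_r^m$ contains the monomial $t_1^{m-1}t_2$, contrary to (A.1). So $m=1$, and the conclusion follows.

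*Step 2: $m$ even; the conditional transform.* Differentiating $K_{ii}=V_i(\mu_i)$ gives

$$K_{iij}=V_i'K_{ij},\qquad K_{iijj}=V_i''K_{ij}^2+V_i'V_j'K_{ij}.$$

By symmetry, $V_i''(\mu_i)=V_j''(\mu_j)$ for neighbors. Hence all the $V_j''$ equal one constant. Each $w_j$ is bounded below and has no atoms. After subtracting its minimum, it is therefore gamma by Morris's theorem, and $V_j(\mu)=\mu^2/p$ with a common $p>0$.

The function $D(\xi)=(Ee^{-\xi'w})^{-1/p}$ then satisfies $\partial_j^2D=0$. So it is a polynomial of degree at most one in each variable. By analyticity this remains true for all $\xi\ge0$.

Since $m\ge2$, (A.1) implies that the $t_j$ are linearly dependent. Keep only a minimally dependent subfamily. Relabel and rescale it so that

$$t_0=t_1+\dots+t_n,\qquad n\ge2,$$

with each $w_j$ still monic and of minimum zero. The vector $u=(t_1,\dots,t_n)$ has a positive density. Let $h_t$ be its conditional density on $H_t=\{u:\sum u_j=t\}$, with respect to $du=du_1\cdots du_{n-1}$.

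From now on $\xi=(\xi_1,\dots,\xi_n)$. Write $D=A(\xi)+\xi_0B(\xi)$ and $b=B(0)$. Note that $B=\partial_0D>0$ for $\xi\ge0$, and that $Ee^{-\xi_0w_0}=(1+b\xi_0)^{-p}$. Multiply (A.2), taken at $-\xi$ with $j=0$, by $e^{-\xi_0w_0}$ and take expectations. Comparison with $D^{-p}$ identifies $\alpha_0$ and $\beta_0$, and gives

$$\int_{H_t}e^{-\sum\xi_jw_j(u_j)}h_t(u)\,du=\Big(\frac{B(\xi)}b\Big)^{-p}\exp\Big\{-\Big(\frac{A(\xi)}{B(\xi)}-\frac1b\Big)w_0(t)\Big\}.\tag{A.3}$$

For almost every $t$ this holds near $\xi=0$, and by analyticity for all $\xi\ge0$.

*Step 3: the degree is two.* Put $\xi=\lambda\sigma$ with all $\sigma_j>0$. Take logarithms in (A.3), divide by $-\lambda$, and let $\lambda\to\infty$. Since $h_t>0$, we obtain

$$\min_{u\in H_t}\sum_j\sigma_jw_j(u_j)=\rho(\sigma)w_0(t),\qquad\rho(\sigma)=\lim_{\lambda\to\infty}\frac{A(\lambda\sigma)}{\lambda B(\lambda\sigma)}.\tag{A.4}$$

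By continuity this holds for every $t$. Dividing by $t^m$ and letting $t\to\infty$ gives

$$\rho(\sigma)=\min_{\sum x_j=1}\sum_j\sigma_jx_j^m=\Big(\sum_j\sigma_j^{-1/(m-1)}\Big)^{1-m}.$$

This is positive and finite. Hence $\rho=A^*/B^*$, where $A^*$ and $B^*$ are the homogeneous parts of highest degree. As $\sigma_1\downarrow0$ with the other arguments fixed, $\sigma_1-\rho(\sigma)$ is asymptotic to a positive multiple of $\sigma_1^{m/(m-1)}$. A rational function can behave in this way only if $m=2$.

Thus $w_j=(t_j-c_j)^2$. Setting $t=c_0$ in (A.4) gives $c_0=c_1+\dots+c_n$. After a translation we may take all $c_j=0$.

Moreover $A^*/B^*=e_n/e_{n-1}$, where $e_i$ is the $i$th elementary symmetric polynomial. These two polynomials are coprime, and $\deg A\le n$. Hence $A^*=\kappa e_n$ and $B^*=\kappa e_{n-1}$ for some $\kappa>0$.

*Step 4: the density on a simplex.* Let $x_j>0$ and $\sum x_j=1$, and put $\xi_j=\lambda/x_j$. Because $A$ and $B$ have degree at most one in each variable,

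$$A(\xi)\prod_jx_j=\kappa\lambda^n\{1+\lambda^{-1}A_1(x)+O(\lambda^{-2})\},$$

$$B(\xi)\prod_jx_j=\kappa\lambda^{n-1}\{1+\lambda^{-1}B_2(x)+O(\lambda^{-2})\},$$

where $A_1$ is a linear form and $B_2$ a quadratic form. Therefore $A/B-1/b=\lambda+Q(x)+O(\lambda^{-1})$, where $Q$ is the quadratic form

$$Q(x)=A_1(x)\sum_jx_j-B_2(x)-b^{-1}\Big(\sum_jx_j\Big)^2.$$

On $H_t$ we have $\sum u_j^2/x_j=t^2+\sum(u_j-tx_j)^2/x_j$. So (A.3) gives, as $\lambda\to\infty$,

$$F(\lambda):=\int_{H_t}e^{-\lambda\sum(u_j-tx_j)^2/x_j}h_t(u)\,du\ \sim\ \Big(\frac{\kappa\lambda^{n-1}}{b\prod x_j}\Big)^{-p}e^{-Q(tx)}.$$

The Gaussian kernel in this integral has total mass $(\pi/\lambda)^{(n-1)/2}(\prod x_j)^{1/2}$. Gaussian averages of an integrable function converge to its value at every Lebesgue point (Stein and Weiss (1971, Chapter I)). Fix $t\ne0$ for which (A.3) holds. For almost every $x$, the point $tx$ is a Lebesgue point of $h_t$ with $0<h_t(tx)<\infty$. It follows that $p=1/2$, and that

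$$h_t=ce^{-Q}\tag{A.5}$$

almost everywhere on the open simplex $\{tx\}$. The constant $c>0$ does not depend on $t$.

*Step 5: the whole density.* Define $\tilde F(\lambda)$ like $F(\lambda)$, with $ce^{-Q}$ in place of $h_t$ on all of $H_t$. It is finite on a half-line of values $\lambda>0$. For every $x$ in the open simplex, the two integrands agree almost everywhere near $tx$. So $F-\tilde F$ is exponentially small, while $\tilde F$ is of exact order $\lambda^{-(n-1)/2}$. Thus $\log(F/\tilde F)$ decays exponentially.

Its derivative is a rational function of $\lambda$, by (A.3) and the formula for a Gaussian integral. A nonzero rational function is asymptotic to a multiple of a power of $\lambda$. The derivative is therefore zero, and $F=\tilde F$ on the half-line.

Every positive $\xi$ has the form $(\lambda/x_j)_j$. Hence the images of $h_t\,du$ and $ce^{-Q}du$ under $u\mapsto(u_1^2,\dots,u_n^2)$ have equal Laplace transforms whenever all $\xi_j$ are large. These images are therefore equal. Changing the signs of some coordinates preserves $\sum u_j$ only if those coordinates sum to zero. Since $t\ne0$, the squaring map is injective on $H_t$ outside a null set. So (A.5) holds almost everywhere on $H_t$.

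The log density of $u$ is thus a function of $t_0$ plus a quadratic polynomial. The same argument applies to the relation $t_1=t_0-t_2-\dots-t_n$, so it is also a function of $t_1$ plus a quadratic polynomial. The forms $t_0$ and $t_1$ are linearly independent. By Fubini's theorem the function of $t_0$ is itself a polynomial of degree at most two. Hence $u$ is normal, and so is $(t_0,\dots,t_n)$. Q.E.D.

The following lemma finds such an exponential family inside an arbitrary model. It does not use A3.

**LEMMA A3:** Given Assumptions A1–A2, suppose that there are no exogenous variables. Let $(a_j)_{j\in J}$ be finitely many distinct directions, and put $t_j=a_j'Y$ and $U_j(\theta)=P_{a_j}T_\theta$. Suppose that, throughout an open set,

$$0\ne U_j(\theta)\subset T_\theta\quad(j\in J),\qquad\dim\sum_{j\in J}U_j(\theta)<|J|.$$

Then at each $\theta$ in that set, a linearly dependent subfamily of the $t_j$ is jointly normal.

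**Proof:** There are finitely many subfamilies, and limits of normal laws are normal. So it suffices to find one such $\theta$ in any given ball $O$ of the open set. Write $P_j,\ell_j$ for $P_{a_j},\ell_{a_j}$. Let $\mathcal P_j^i$ be the space of polynomials in $t_j$ of degree at most $i$.

*Step 1: polynomial scores.* If $U_j(\theta)$ consists of polynomials, let $v_j(\theta)$ be its unique monic element of least degree. Otherwise let $v_j(\theta)$ be any element that is not a polynomial. The $v_j(\theta)$ are linearly dependent. Take a minimally dependent subfamily, indexed by $C$. By Lemma A1 its members are polynomials. Hence $U_j(\theta)\subset\mathcal P_j^N$ for all $j\in C$ and some $N$.

There are countably many pairs $(C,N)$. By Baire's theorem we may shrink $O$ so that one pair occurs on a dense subset. By continuity the inclusions hold throughout $O$. Shrink $O$ so that all the dimensions of $U_j(\theta)\cap\mathcal P_j^i$, which are differences of ranks, are constant.

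For $j\in C$, the least degree $m_j$ and the greatest degree $n_j$ in $U_j(\theta)$ are now constant, and $v_j(\theta)$ is continuous. So these $v_j$ are dependent throughout $O$. Shrinking $O$ and $C$ again, we may take them minimally dependent throughout. They have mean zero, so $m_j\ge1$. Nonconstant functions of two distinct directions cannot be proportional, so $r=|C|\ge3$. From now on all indices lie in $C$.

*Step 2: moments.* For $\theta,\bar\theta\in O$, the difference $\ell_j(\bar\theta)-\ell_j(\theta)$ lies in $\mathcal P_j^{n_j}$. Its coefficient of $t_j^{n_j}$ has a nonzero derivative at $\bar\theta=\theta$, and so takes both signs. Since $E_\theta\exp\{\ell_j(\bar\theta)-\ell_j(\theta)\}=1$, it follows that $E_\theta\exp(\epsilon|t_j|^{n_j})<\infty$ for some $\epsilon>0$.

*Step 3: comparison of degrees.* Fix $\theta\in O$ and consider $L^q$ norms under $\theta$ as $q\to\infty$. Because $t_j$ is unbounded, a polynomial in $t_j$ of degree $i\ge1$ has norm of exact order $\|t_j^i\|_q$, and one of lower degree has norm $o(\|t_j^i\|_q)$.

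If $v_i$ and $v_j$ are neighbors, then $P_iv_j$ is a nonzero element of $U_i$, and so has degree at least $m_i$. Conditional expectation is a contraction, so

$$\|v_i\|_q=O(\|P_iv_j\|_q)=O(\|v_j\|_q).$$

By connectedness all the $\|v_j\|_q$ have the same order, say $\omega(q)$.

Suppose $h\in\operatorname{span}(v_j)$ and $\|h\|_q=o(\omega)$. Then each $P_jh\in U_j$ has degree less than $m_j$ and must vanish. So $h$ is orthogonal to every $v_j$, and $h=0$.

Let $m=\max m_j$ and $C_1=\{j:m_j=m\}$. If $\sum_{C_1}c_jt_j^m=0$, then $\sum_{C_1}c_jv_j=\sum_{C_1}c_j(v_j-t_j^m)$ has norm $o(\omega)$, and is therefore zero. Apply this to the terms of degree $m$ in the relation among the $v_j$. Minimality gives $C_1=C$. It also follows that the $v_j$ and the $t_j^m$ satisfy the same linear relations. Hence

$$\sum_j\gamma_jv_j(\theta)=0\tag{A.6}$$

with nonzero coefficients that do not depend on $\theta$.

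Put $\mathcal P=\sum_j\mathcal P_j^m$. Every $h\in T_\theta\cap\mathcal P$ has norm $O(\omega)$. So $P_jh\in U_j$ has degree at most $m$, and

$$P_jh=\frac{E_\theta[hv_j]}{E_\theta[v_j^2]}\,v_j\qquad(h\in T_\theta\cap\mathcal P).\tag{A.7}$$

*Step 4: the polynomials are fixed.* Shrink $O$ so that $d\ell$, and $d\ell$ modulo $\mathcal P$, have constant ranks. Fix $\theta_0\in O$. Near $\theta_0$ the set

$$S=\{\theta:\ell(\theta)-\ell(\theta_0)\in\mathcal P\}$$

is a $C^1$ manifold, and $d\ell$ maps its tangent space at $\theta$ onto $T_\theta\cap\mathcal P$.

By (A.7), the restriction of $\ell_j$ to $S$ has rank one, and the range of its differential is spanned by $v_j$. The rank theorem shows that, on $S$ near $\theta_0$, the polynomial $v_j(\theta)$ depends only on a real function $\varphi_j(\theta)$. On a tangent vector with score $h$, the differential $d\varphi_j$ is a nonzero multiple of $E_\theta[hv_j]$. Thus any $r-1$ of these differentials are linearly independent.

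Fix $i\ne j$. We can give $\varphi_i$ any value near $\varphi_i(\theta_0)$ while keeping every $\varphi_l$, $l\ne i,j$, at its value at $\theta_0$. At such a point, (A.6) gives

$$\gamma_i\{v_i(\theta)-v_i(\theta_0)\}=-\gamma_j\{v_j(\theta)-v_j(\theta_0)\}.$$

The two sides are functions of distinct directions, so both are constants. Since $v_i$ depends only on $\varphi_i$, we conclude that on $S$ near $\theta_0$,

$$v_i(\theta)=w_i+\text{constant},\qquad w_i:=v_i(\theta_0).$$

*Step 5: the exponential family.* For $\xi\in\mathbb R^r$, let $\zeta(\theta)$ be the solution of least norm of $d\ell(\theta)\zeta=\sum\xi_jv_j(\theta)$. It is continuous in $\theta$ and linear in $\xi$. For small $\xi$, Peano's theorem gives a solution of $\dot\theta=\zeta(\theta)$ on $[0,1]$ that starts at $\theta_0$ and stays near it. Along this curve the derivative of $\ell$ lies in $\mathcal P$, so the curve stays in $S$. By Step 4,

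$$\ell(\theta(1))=\ell(\theta_0)+\xi'w+\text{constant}.$$

All small tilts of $f(\cdot\,;\theta_0)$ by $w$ therefore belong to the model. At these points (A.7) gives condition (ii) of Lemma A2. That lemma gives the conclusion at $\theta_0$. Q.E.D.

**Proof of Theorem 1:** If $a$ is lossless, then $P_as=I_aI^{-1}s$. For almost every $(y,z)$ both sides are continuous in $\theta$, so the identity holds for all $\theta$ outside one null set. Hence, for almost every $z$, the model $f(\cdot|z;\theta)$ satisfies A1, A2 and (2.3). Denote its score space by $T_{z,\theta}$. The restriction map $c's\mapsto c's(\cdot,z)$ from $T_\theta$ onto $T_{z,\theta}$ is well defined by A3, and it commutes with $P_a$. Put $U_j(\theta)=P_{a_j}T_\theta$, and let $U_j(z,\theta)$ be its restriction. By Lemma 1(b), $U_j(\theta)\neq0$ for all $\theta$.

Fix $\theta^*$. Choose balls $O_n$ converging to $\theta^*$ on which the dimensions of all sums of the $U_j(\theta)$ are constant. The sum of all $k+1$ spaces has dimension at most $k$. Passing to a subsequence, we find one set $J$ that, on every $O_n$, is minimal with the property $\dim\sum_JU_j(\theta)<|J|$.

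With positive probability, $U_j(z,\theta^*)\ne0$ for some $j\in J$. Fix such a $z$. By continuity, for large $n$ the ball $O_n$ contains a ball on which $J'=\{j\in J:U_j(z,\theta)\ne0\}$ is constant and nonempty. Restriction annihilates $\sum_{J\setminus J'}U_j(\theta)$, which has dimension at least $|J\setminus J'|$ by minimality. Therefore

$$\dim\sum_{J'}U_j(z,\theta)<|J'|.$$

By Lemma A3, some linearly dependent subfamily is normal given $z$ at a point of $O_n$. Letting $n\to\infty$ gives the same at $\theta^*$. As there are finitely many subfamilies, one of them serves on a set of $z$ of positive probability. Q.E.D.

**Proof of Theorem 2:** We use a finite Riesz product. Let $f_0$ be a positive analytic density whose characteristic function vanishes outside the unit ball. For instance, take a product of univariate densities proportional to $\operatorname{sinc}^2(\epsilon x)+\operatorname{sinc}^2(\epsilon x+1)$, where $\operatorname{sinc}x=(\sin x)/x$ and $\epsilon$ is small.

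Choose multiples $b_j$ of $a_j$ such that, for every $j$, we have $|b_j|>1$ and each sum $\sum_{l\ne j}\varepsilon_lb_l$, with $\varepsilon_l\in\{-1,0,1\}$ not all zero, is at distance greater than one from the line $\mathbb Rb_j$. This is possible because these sums miss the lines for all multipliers outside finitely many proper subspaces, and a common rescaling then increases the distances. Put

$$f(y;\theta)=f_0(y)\prod_{j=1}^k(1+\theta_j\cos b_j'y),\qquad\theta\in(-1,1)^k.$$

On the line $\mathbb Rb_j$, the function $f_0\prod_{l\ne j}(1+\theta_l\cos b_l'y)$ has the same Fourier transform as $f_0$. So the image of $f\,dy$ under $b_j'y$ has density $f_{0j}(t)(1+\theta_j\cos t)$, where $f_{0j}$ is the corresponding marginal of $f_0$. Its total mass is one because $|b_j|>1$.

Thus $f$ is a density, and $P_{a_j}T_\theta$ is spanned by $\partial\ell/\partial\theta_j$. Each $a_j$ is informative and lossless. The other scores are annihilated by $P_{a_j}$, so $I$ is diagonal and nonsingular. Assumptions A1 and A2 are clear. The characteristic function of $f$ has compact support, so no nonzero linear combination is normal. By Theorem 1 there is no further informative lossless direction. Q.E.D.

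For the last two proofs we recall the scores of $N(\mu,\Sigma)$. They form the orthogonal sum $\mathcal H_1\oplus\mathcal H_2$ of the Hermite spaces of degrees one and two. A score is identified with the pair $(v,S)$ of derivatives of $(\mu,\Sigma)$. In these coordinates, conditional expectation given $A'Y$ is

$$(v,S)\mapsto(Rv,RSR'),\qquad R=\Sigma A(A'\Sigma A)^{-1}A'.\tag{A.8}$$

It depends on $\Sigma$ only through its *shape* $\Sigma/\operatorname{tr}\Sigma$. On $\mathcal H_i$, the map $P_a$ is the orthogonal projection on the unit vector $h_i(a)$, the normalized Hermite polynomial of the standardized $a'Y$. Moreover $\langle h_i(a),h_i(b)\rangle=\operatorname{corr}(a'Y,b'Y)^i$.

**Proof of Theorem 3:** *(c) implies (b).* The matrix $R$ in (A.8) is constant on each $\mathcal Z_l$, $l\geq1$, so (A.8) preserves $T_\theta$.

*(b) implies (a).* Complete $a$ to a basis, and average the projections $P_A$ over all sets of $q$ basis vectors that contain $a$. The law of $(Y,Z)$ is equivalent to $dy\,d\nu$. By Fubini's theorem, the functions fixed by all these projections are the functions of $(a'Y,Z)$. By the spectral theorem, the powers of the average converge strongly to $P_a$. Each power preserves $T_\theta$, and so does the limit.

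*(a) implies (c). Step 1: normality.* Discard a null set of $z$ so that the first paragraph of the proof of Theorem 1 applies to all rational directions. Suppose $0\ne h\in T_{z,\theta}$. The Fourier transform $a\mapsto E_\theta[he^{ia'Y}|z]$ is nonzero on a nonempty open set, and $P_ah\ne0$ there.

Given a rational $b\ne0$, choose a rational $a$ in this set that is not proportional to $b$. Lemma A3 applies near $\theta$ to $k+1$ directions $a+\epsilon b$ with small rational $\epsilon$. The resulting normal subfamily spans a plane containing $b$. So $b'Y$ is normal for every rational $b$, and $Y$ is normal given $z$.

For fixed $z$, the set of $\theta$ at which the law is not normal is open, and we have shown that $T_{z,\theta}=0$ on it. The law is therefore constant on each component of this set, and on the closure of that component. Any such component is thus closed and equals $\Theta$.

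Let $\mathcal Z_0$ be the set of $z$ at which the law does not depend on $\theta$, and let $\mathcal Z_*$ be its complement. On $\mathcal Z_*$ the law is $N(\mu(z,\theta),\Sigma(z,\theta))$ for every $\theta$. The functions $\mu$ and $\Sigma$ are $C^1$ in $\theta$, because $\ell(\cdot|z;\theta)$ is a $C^1$ map into the quadratic polynomials.

*Step 2: the score space at one point.* Regard $T_\theta$ and the spaces $\mathcal H_i(\Sigma)$ as modules over the free algebra generated by the symbols $P_a$, $a$ rational.

A nonzero submodule of $\mathcal H_i(\Sigma)$ contains $h_i(a)$ for a dense set of $a$, and these vectors span. So $\mathcal H_i(\Sigma)$ is simple. An endomorphism commutes with a projection of rank one and so has a real eigenvalue. By simplicity it is a scalar.

The dimension of $\mathcal H_i(\Sigma)$ determines $i$. The traces $\operatorname{tr}P_aP_b=\operatorname{corr}(a'Y,b'Y)^{2i}$ determine by continuity which real pairs satisfy $a'\Sigma b=0$, and hence determine the shape. Thus two such modules are isomorphic only if they have the same degree and shape.

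For $z\in\mathcal Z_*$, restriction gives module maps $T_\theta\to\mathcal H_i(\Sigma(z,\theta))$, $i=1,2$. These separate the points of $T_\theta$, so finitely many of them do. Hence $T_\theta$ embeds in a finite sum of simple modules, and is itself a direct sum of copies of some of them.

Consider a summand isomorphic to $\mathcal H_i(\bar\Sigma)$. By Schur's lemma, its restriction at $z$ vanishes unless $\Sigma(z,\theta)$ has the shape of $\bar\Sigma$. In that case it has degree $i$ and is a scalar $x(z)$ times the identity. Let $\mathrm{Sym}$ denote the symmetric $d\times d$ matrices. In the coordinates $(v(z),S(z))$ we obtain

$$T_\theta=(\mathbb R^d\otimes X_\theta)\oplus(\mathrm{Sym}\otimes W_\theta).\tag{A.9}$$

Here $X_\theta$ and $W_\theta$ are spanned by finitely many scalar functions on $\mathcal Z_*$, each supported on one level set of the shape of $\Sigma(\cdot,\theta)$.

*Step 3: linearity.* As at the start of the Appendix, regard $\mu$ and $\Sigma$ locally as $C^1$ maps into a weighted $L^2$ space of functions of $z$. By (A.9), $X_\theta$ is the range of both $d\mu_1$ and $d\mu_2$, and $W_\theta$ is the range of both $d\Sigma_{11}$ and $d\Sigma_{22}$. Their dimensions are lower semicontinuous and satisfy

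$$d\cdot\dim X_\theta+\tfrac12d(d+1)\dim W_\theta=k.$$

So both dimensions are constant.

The rank theorem for $\mu_1$ and $\mu_2$ gives submersions $\varphi_1$ and $\varphi_2$. By (A.9), the pair $(\varphi_1,\varphi_2)$ is also a submersion. The space $X_\theta$ is a function of $\varphi_1$ alone and also of $\varphi_2$ alone. It is therefore locally constant, and hence equal to a fixed space $X$. In the same way $W_\theta=W$. Consequently, for fixed $\theta_0$, the map

$$\theta\mapsto\big(\mu(\cdot,\theta)-\mu(\cdot,\theta_0),\ \Sigma(\cdot,\theta)-\Sigma(\cdot,\theta_0)\big)$$

is a local diffeomorphism onto an open subset of $(\mathbb R^d\otimes X)\oplus(\mathrm{Sym}\otimes W)$. In particular, the supports of bases of $X$ and $W$ cover $\mathcal Z_*$ up to a null set.

*Step 4: the regimes.* The measurable sets $E\subset\mathcal Z_*$ with $1_EX\subset X$ and $1_EW\subset W$ form an algebra. Disjoint non-null members give independent nonzero subspaces of $X\oplus W$. So the algebra is finite modulo null sets. Let $\mathcal Z_1,\dots,\mathcal Z_L$ be its atoms, which do not depend on $\theta$.

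By Step 2, for each $\theta$ finitely many level sets of the shape cover $\mathcal Z_*$, and each belongs to the algebra. The shape is therefore constant on each atom. Write $\Sigma(z,\theta_0)=\sigma^2(z)\Sigma_l(\theta_0)$ on $\mathcal Z_l$.

Let $w\in1_{\mathcal Z_l}W$, and let $S$ be a small symmetric matrix not proportional to $\Sigma_l(\theta_0)$. By Step 3, $\sigma^2\Sigma_l(\theta_0)+wS$ is the covariance function on $\mathcal Z_l$ at some $\theta$. Its shape is constant, so $w/\sigma^2$ is constant there. Thus $1_{\mathcal Z_l}W$ is either zero or spanned by $\sigma^21_{\mathcal Z_l}$. Taking $\mu_0=\mu(\cdot,\theta_0)$ and a basis $x_l$ of $1_{\mathcal Z_l}X$ gives (c). Q.E.D.

**Proof of Theorem 4:** Suppose that $k+1$ informative directions $a_j$ are lossless. By Theorem 1 there are at least three of them, and $Y$ is normal at every $\theta$. Hence $T_\theta\subset\mathcal H_1\oplus\mathcal H_2$.

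In the plane, each direction is uncorrelated with only one other. So the $a_j$ are connected by nonzero correlations. Given $j$, choose $l\neq j$ with correlation $c$, where $0<|c|<1$. On $\mathcal H_1\oplus\mathcal H_2$, the self-adjoint map $P_{a_j}P_{a_l}P_{a_j}$ preserves $T_\theta$. It has the simple eigenvalues $c^2$ and $c^4$, with eigenvectors $h_1(a_j)$ and $h_2(a_j)$. Each of these vectors therefore lies in $T_\theta$ or in $T_\theta^\perp$.

By connectedness, for fixed $i$ all the $h_i(a_j)$ lie on the same side. They span $\mathcal H_i$. Hence $T_\theta$ is $\mathcal H_1$, $\mathcal H_2$, or their sum, and every direction is lossless. Theorem 3 identifies the model. Q.E.D.
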